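\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Obs}{\mathcal{O}}
\newcommand{\MI}{\mathbf{I}}
\newcommand{\hi}{\hat\imath}
\newcommand{\hj}{\hat\jmath}

\title{Vanishing Stage Duration under Private Monitoring of Actions:\\
Zero-Sum Games with a Hidden or Publicly Signaled State}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a stochastic game with stage duration $h$, a stage yields a payoff of order $h$ and moves the state with probability of order $h$. For state-blind games, the values are known to converge as $h\to0$ if the players observe each other's actions.

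We remove this assumption. We consider finite zero-sum games in which actions are monitored through arbitrarily correlated private signals whose law does not depend on the state. The players may have private information on the initial state. They may also receive messages about the state at a bounded rate, provided that both know when messages are sent. This covers state-blind games and games with deterministic public signals on the state. We prove that the values converge as $h\to0$, with an error $O(h^{1/9})$ if the horizon is bounded. In state-blind games, the limit depends on the monitoring only through two linear subspaces. If each player has at least two actions, inclusion of these subspaces characterizes when one monitoring structure is at least as good for player~1 as another in every state-blind game.
\end{abstract}

\tableofcontents

\bigskip
\noindent\textbf{Notation:}
\begin{itemize}
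\item $\Delta(X)$ is the simplex of probabilities on a finite set $X$, and $e_x$ is the Dirac mass at $x$.
\item $|\cdot|$ is the Euclidean norm of a vector or of a matrix (the Frobenius norm), and $\|\cdot\|_1$, $\|\cdot\|_\infty$ are the $\ell^1$ and sup norms. For a random vector $X$, we put $\|X\|_2=(\E|X|^2)^{1/2}$.
\item Measures on the states are row vectors, and functions of the state are column vectors.
\item Functions of the actions are extended multilinearly to mixed actions.
\item $\MI(X;Y\mid Z)$ is the conditional mutual information, with natural logarithms.
\end{itemize}

\section{Introduction}

\textbf{Zero-sum stochastic games with stage duration} go back to \cite{Ney13a}. One takes a finite stochastic game in the sense of \cite{Sha53}, lets the players move at times $0=t_1<t_2<\cdots$, and scales the payoff and the transition kernel of stage $n$ by $h_n=t_{n+1}-t_n$. The basic question is whether the value has a limit as $\sup_n h_n\to0$. When the state is observed, it does \cite{Ney13a,SV16,Sor18}. In that case it is irrelevant whether the actions are observed, since optimal strategies need only the state and the date.

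\textbf{State-blind games with stage duration}, in which nobody sees the state, were studied by Novikov \cite{Nov25}, and by Sorin \cite{Sor18} for another discretization. If time $t$ has weight $k(t)$, the values converge to the viscosity solution of
\begin{equation}\label{pde}
0=\partial_t v(t,p)+\mathrm{Val}_{I\times J}\big[k(t)\langle p,g(i,j)\rangle+\langle p\,q(i,j),\nabla v(t,p)\rangle\big],
\end{equation}
where $g$ is the payoff, $q$ is the kernel, and $\mathrm{Val}$ is the value of a matrix game. Here it is essential that actions are observed, because the players need them to compute their common belief $p$. Actions are also observed in the games with asymmetric information of \cite{CRRV16,Gen16} and in the games with public signals of \cite{Nov24}.

\textbf{Imperfect monitoring of actions} is well understood when the state never moves and the signals do not depend on it. The limit value then exists by \cite{AM95} if one player is informed, and by a theorem of Mertens \cite{Mer72} if both have private information; see \cite[Chapters~V and~VI]{MSZ15}. These results rest on the fact that there is a fixed, finite amount of information to reveal. This is no longer true when hidden actions move the state. Each stage then gives each player new private information about the state, and there is no common belief on which to write an equation such as~\eqref{pde}.

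\textbf{The goal of this article} is to treat a moving state and imperfect monitoring together. \textbf{Theorem~\ref{th1}} shows that the values of a finite game converge under every finite monitoring structure that does not depend on the state. The signals may be private, noisy and correlated, and the players may have correlated private information on the initial state. They may also receive private messages about the state at a bounded rate, as long as both know when messages are sent. The theorem contains the existence of the limit in the state-blind games of \cite{Nov25} and in Mertens' theorem, and it applies to every finite game with deterministic public signals in the sense of \cite{Nov24}. On a bounded horizon it gives a polynomial rate. It does not cover moves of the state that only one player notices.

\textbf{Theorem~\ref{th2}} identifies what the limit retains of the monitoring in state-blind games. To each player we attach the space of functions of the opponent's action that he can estimate without bias. The limit depends only on these two spaces, so neither the noise level nor the correlation of the signals matters. Conversely, if each player has at least two actions, different pairs of spaces are separated by a game with four states. This is an analogue for monitoring structures of the comparison of information structures in \cite{Pes08}. In particular, with at least two actions each, \eqref{pde} gives the limit in all state-blind games without private initial information exactly when both spaces are full.

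\textbf{The proof of Theorem~\ref{th1}} compares two partitions directly. We take an optimal strategy of player~1 for the first and an optimal strategy of player~2 for the second. We run the two games side by side and build a reply in each game from a simulation of the other. The main point is that, although the players keep producing private information, the part that matters for the state is a bounded vector in a Euclidean space of large dimension. A noisy copy of this vector serves almost as well, and the information in that copy has a bound that does not depend on the dimension.

Several ingredients are borrowed. Nonrevealing strategies and blocks with statistical tests come from \cite{AM95,Mer72,Koh75}. The two games are kept close by the extremal aiming of \cite{KS88}. Entropy bounds on revelation appear, for example, in \cite{Ney13b}. The bounded factorizations that we use are those of communication complexity \cite{LS09}.

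\section{Organization of the paper}

The model is described in \S\ref{model}. Theorem~\ref{th1} is stated in \S\ref{stat1} and proved in \S\ref{proof1}. Theorem~\ref{th2} and its consequence for equation~\eqref{pde} are stated in \S\ref{stat2} and proved in \S\ref{proof2}. In \S\ref{final} we discuss the rate and the scope of the results.

\section{Games with stage duration and private monitoring}

\subsection{The model}\label{model}

Fix $T\in(0,+\infty]$ and a nonincreasing function $k:[0,T)\to\R_+$ with $\int_0^Tk=1$. A \emph{partition} $T_\infty$ is a strictly increasing sequence $(t_n)_{n\ge1}$ with $t_1=0$, $t_n\to T$ and $h_n:=t_{n+1}-t_n\le1$. Its \emph{mesh} is $\sup_nh_n$.

\begin{definition}
A \emph{game with announcements} consists of finite nonempty sets of states $\Omega$, actions $I,J$, types $\Theta^1,\Theta^2$ and messages $R^1,R^2$, of payoff vectors $g(i,j)\in\R^\Omega$, and of $\Omega\times\Omega$ matrices $q(i,j)$ and $\nu(i,j,r^1,r^2)$. The entries of $Id+q(i,j)$ and of $\nu(i,j,r^1,r^2)$ are nonnegative, and every row of $q(i,j)+\sum_{r^1,r^2}\nu(i,j,r^1,r^2)$ sums to $0$.

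A \emph{monitoring structure} is a map $\pi:I\times J\to\Delta(S^1\times S^2)$, where $S^1,S^2$ are finite sets of signals. Its marginals are denoted by $\pi^1,\pi^2$.
\end{definition}

Given $\pi$, a partition $T_\infty$ and a prior $p\in\Delta(\Theta^1\times\Theta^2\times\Omega)$, the game is played as follows. Nature draws $(\theta^1,\theta^2,\omega_1)$ from $p$ and tells $\theta^l$ to player $l$. At stage $n$ the players simultaneously choose actions $i_n,j_n$, and one of two things happens.
\begin{enumerate}
\item \emph{A silent stage.} With probability $(Id+h_nq(i_n,j_n))(\omega_n,\omega)\,\pi(s^1,s^2\mid i_n,j_n)$, the next state is $\omega$ and player $l$ receives the signal $s^l$.
\item \emph{An announcement.} With probability $h_n\nu(i_n,j_n,r^1,r^2)(\omega_n,\omega)$, the next state is $\omega$ and player $l$ receives the message $r^l$.
\end{enumerate}
A player can tell a message from a signal. He remembers his own type, actions, signals and messages, and observes nothing else. Player~1 maximizes, and player~2 minimizes,
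\[
\E\sum_{n\ge1}h_nk(t_n)\,g(i_n,j_n)(\omega_n).
\]
Since $k$ is nonincreasing, a partition of mesh at most $h$ satisfies
\begin{equation}\label{tail}
\sum_{n:\,t_n\ge t}h_nk(t_n)\le\int_t^Tk+h\,k(0)\qquad(0\le t<T).
\end{equation}
Thus the weights are summable, and the payoff is a uniform limit of payoffs of finite games. Hence the game has a value in behavior strategies, denoted by $v^\pi_{T_\infty}(p)$.

\begin{example}[State-blind games]
We call the game \emph{state-blind} if $\nu=0$. It is \emph{without types} if $\Theta^1$ and $\Theta^2$ are singletons. The state-blind games of \cite{Nov25} are those without types, under \emph{perfect monitoring}: $s^1=s^2=(i,j)$.
\end{example}

\begin{example}[Deterministic public signals]\label{expub}
Let the state move according to $Id+h_n\tilde q(i,j)$, and let both players observe $F(\omega_n)$ for a map $F:\Omega\to A$, as in \cite{Nov24}. Let the actions be monitored through $\pi$ at every stage. This is a game with announcements. The types include $F(\omega_1)$, and $R^l=A\times S^l$. The matrix $q$ keeps the entries $\tilde q(\omega,\omega')$ with $F(\omega)=F(\omega')$. For $F(\omega')=\alpha\ne F(\omega)$ we put
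\[
\nu\big(i,j,(\alpha,s^1),(\alpha,s^2)\big)(\omega,\omega')=\tilde q(i,j)(\omega,\omega')\,\pi(s^1,s^2\mid i,j).
\]
All other entries of $q$ and $\nu$ are $0$.
\end{example}

\begin{example}[Repeated games with incomplete information]\label{exrep}
Take $q=0$, $\nu=0$, $T=+\infty$, $k=\mathbf 1_{[0,1)}$ and $h_n=1/n_0$. We obtain the $n_0$-stage game with incomplete information on both sides and state-independent signals.
\end{example}

\subsection{Theorem \ref{th1}: the values converge for every monitoring structure}\label{stat1}

\begin{theorem}\label{th1}
Fix a game with announcements and a monitoring structure $\pi$. As the mesh $h$ of $T_\infty$ tends to $0$, the values $v^\pi_{T_\infty}(p)$ converge, uniformly in $p$, to a limit $v^\pi(p)$. If $T<+\infty$, or if $k$ has bounded support, there is a constant $C$ such that for all $T_\infty$ and $p$,
\[
|v^\pi_{T_\infty}(p)-v^\pi(p)|\le C\,h^{1/9}.
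\]
\end{theorem}

We deduce it from an inequality that also compares different monitoring structures.

\begin{definition}
The \emph{observable spaces} of $\pi$ are
\begin{align*}
\Obs^1(\pi)&=\mathrm{span}\{\,j\mapsto\pi^1(s\mid i,j)\ :\ i\in I,\ s\in S^1\}\subseteq\R^J,\\
\Obs^2(\pi)&=\mathrm{span}\{\,i\mapsto\pi^2(s\mid i,j)\ :\ j\in J,\ s\in S^2\}\subseteq\R^I.
\end{align*}
Both contain the constants. We write $\pi\preceq\pi'$ if $\Obs^1(\pi)\subseteq\Obs^1(\pi')$ and $\Obs^2(\pi)\supseteq\Obs^2(\pi')$. The signal sets of $\pi$ and $\pi'$ may differ.
\end{definition}

\begin{proposition}\label{prop}
Fix a game with announcements, monitoring structures $\pi\preceq\pi'$, and a finite $L\in(0,T]$. There is a constant $C$ such that, for all partitions $T_\infty,T'_\infty$ of mesh at most $h$ and all $p$,
\[
v^\pi_{T_\infty}(p)\le v^{\pi'}_{T'_\infty}(p)+C\,h^{1/9}+2\|g\|_\infty\int_L^Tk .
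\]
\end{proposition}

\subsection{The proof of Theorem \ref{th1}}\label{proof1}

We first prove Proposition~\ref{prop}. The letter $C$ and the symbol $O(\cdot)$ denote bounds that depend only on the game, $k(0)$, $\pi$, $\pi'$ and $L$. Objects attached to $(T'_\infty,\pi')$ carry a prime.

\subsubsection{Preliminaries: blocks and initial conditions}

Put
\[
N=\lfloor h^{-1/9}\rfloor,\qquad\delta=N^{-6},\qquad\text{so that }h\le\delta N^{-3}.
\]
We may assume that $h$ is so small that $N\ge2$ and $\delta<L$. Let $M$ be the largest integer with $M\delta<L$. For $1\le m\le M$, \emph{block} $m$ of a partition consists of the stages with $(m-1)\delta\le t_n<m\delta$. It is finite, and its total duration differs from $\delta$ by at most $h$. We delete all stages after block $M$. By \eqref{tail}, this changes each value by at most $\|g\|_\infty\int_L^Tk+C\delta$.

Let $\Gamma_m$ be the part of the game $(T_\infty,\pi)$ made of blocks $m,\dots,M$. A \emph{plan} of player $l$ in $\Gamma_m$ prescribes his actions as a function of the signals and messages that he receives in these blocks. The set $K^l_m$ of plans is finite. Let $\gamma_m(\kappa^1,\kappa^2)\in\R^\Omega$ be the expected payoff of a pair of plans, as a function of the state at the start of block $m$. Then $|\gamma_m|\le C$. For $m=M+1$ each player has one plan, and $\gamma_{M+1}=0$.

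An \emph{initial condition} consists of two \emph{independent} random types $\theta^1,\theta^2$, with values in arbitrary finite sets, and a weight $\rho=\rho(\theta^1,\theta^2)\in\R_+^\Omega$. Let $V_m(\rho)$ be the value of the finite game $\Gamma_m(\rho)$ in which each player learns his type and chooses a plan, and the payoff is $\E\langle\rho,\gamma_m(\kappa^1,\kappa^2)\rangle$.

We call the initial condition \emph{normalized} if, for some integer $d$,
\begin{equation}\label{fact}
\rho(\theta^1,\theta^2)=u(\theta^1)B(\theta^2),\qquad|u(\theta^1)|\le1,\quad|B(\theta^2)|\le1,
\end{equation}
where $u(\theta^1)\in\R^d$ is a row vector and $B(\theta^2)$ is a $d\times\Omega$ matrix. Define
\[
G_m=\sup\big\{V_m(\rho)-V'_m(\rho)\ :\ \text{normalized initial conditions}\big\}.
\]
We have $0\le G_m\le C$ and $G_{M+1}=0$. By homogeneity,
\begin{equation}\label{homog}
V_m(\rho)-V'_m(\rho)\le\max|u|\cdot\max|B|\cdot G_m\qquad\text{whenever }\rho=u(\theta^1)B(\theta^2).
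\end{equation}
The game with prior $p$ has the same normal form as the game with independent uniform types and weight $\rho=|\Theta^1||\Theta^2|\,p(\theta^1,\theta^2,\cdot)$. This weight factors with $u=e_{\theta^1}$ and $|B|\le|\Theta^1||\Theta^2|$. So Proposition~\ref{prop} will follow from $G_1\le C/N$. We will show that
\begin{equation}\label{gron}
G_{m_0}\le\frac CN+C\delta\sum_{m=m_0}^MG_{m+1}\qquad(1\le m_0\le M).
\end{equation}
Fix $m_0$ and a normalized initial condition $\rho=uB$. From now on, $m$ ranges over $m_0,\dots,M$. No constant will depend on $m_0$, on this initial condition, or on $d$.

\subsubsection{Preliminaries: removing the announcements}

We let the players decide in advance what they would do after an announcement. Their sets of \emph{extended actions} in block $m$ are
\[
\hat I_m=I\times(K^1_{m+1})^{R^1},\qquad\hat J_m=J\times(K^2_{m+1})^{R^2}.
\]
For $\hi=(i,(\kappa^1_{r^1})_{r^1})$ and $\hj=(j,(\kappa^2_{r^2})_{r^2})$, put $q(\hi,\hj)=q(i,j)$ and
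\begin{equation}\label{fm}
f_m(\hi,\hj)=k((m-1)\delta)\,g(i,j)+\sum_{r^1,r^2}\nu(i,j,r^1,r^2)\,\gamma_{m+1}(\kappa^1_{r^1},\kappa^2_{r^2})\in\R^\Omega .
\end{equation}
Note that $|f_m|\le C$. If $x$ is a probability on extended actions, $\bar x$ denotes its marginal on ordinary actions.

In the \emph{silent game} $\hat\Gamma$, the players learn their types and then play blocks $m_0,\dots,M$. At each stage $n$ they choose extended actions $\hi_n,\hj_n$ and receive signals drawn from $\pi(\cdot\mid i_n,j_n)$. There are no announcements. The payoff is
\[
\E\sum_m\ \sum_{n\in\text{block }m}h_n\langle\mu_n,f_m(\hi_n,\hj_n)\rangle,
\]
where $\mu_n=\rho$ at the first stage and $\mu_{n+1}=\mu_n(Id+h_nq(i_n,j_n))$. This is a finite game with perfect recall. Let $\hat V$ be its value.

\begin{lemma}\label{silent}
$|V_{m_0}(\rho)-\hat V|\le C\delta$, and likewise $|V'_{m_0}(\rho)-\hat V'|\le C\delta$.
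\end{lemma}

\begin{proof}
Fix an action $j_0$ and the two types. Let $\kappa^1$ be a plan of player~1 in $\Gamma_{m_0}$, and let $\hat\tau$ be a pure strategy of player~2 in $\hat\Gamma$.

Player~2 turns $\hat\tau$ into a plan $\kappa^2$ in $\Gamma_{m_0}$. He follows $\hat\tau$ until the first announcement. If it occurs at a stage $n$ of block $m$ and his message is $r^2$, he plays $j_0$ until the end of the block. He then follows the plan that $\hj_n$ attaches to $r^2$.

Player~1 turns $\kappa^1$ into a strategy $\hat\sigma$ in $\hat\Gamma$. His ordinary actions are those of $\kappa^1$. To choose the plan attached to $r^1$ at stage $n$, he imagines that he receives $r^1$ at that stage, and simulates the rest of the block with silent stages against $j_0$. He takes the continuation of $\kappa^1$ after this imaginary history.

Splitting the payoff according to the stage of the first announcement gives
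\[
\langle\rho,\gamma_{m_0}(\kappa^1,\kappa^2)\rangle=\E_{\hat\sigma,\hat\tau}\sum_nh_n\Big\langle\mu_n,\ k(t_n)g(i_n,j_n)+\sum_{r^1,r^2}\nu(i_n,j_n,r^1,r^2)\,Y_{n,r^1,r^2}\Big\rangle .
\]
Here $Y_{n,r^1,r^2}\in\R^\Omega$ is the expected payoff from stage $n+1$ on, as a function of the state, after the current silent history followed by the messages $(r^1,r^2)$.

The rest of block $m$ lasts at most $2\delta$. So it yields a payoff $O(\delta)$, and it contains a move of the state or another announcement with probability $O(\delta)$. Hence $Y_{n,r^1,r^2}$ is within $O(\delta)$ of the average, over player~1's simulation, of the corresponding term $\gamma_{m+1}$ in \eqref{fm}. Replacing $k(t_n)$ by $k((m-1)\delta)$ costs at most $C\delta\sum_m[k((m-1)\delta)-k(m\delta)]\le C\delta$. Thus the payoffs of $(\kappa^1,\kappa^2)$ and $(\hat\sigma,\hat\tau)$ differ by $O(\delta)$.

Neither conversion uses the opponent's strategy or type, so both extend to mixed strategies. Apply them to an optimal strategy of player~1 in $\Gamma_{m_0}(\rho)$ and an optimal strategy of player~2 in $\hat\Gamma$. This gives $V_{m_0}(\rho)\le\hat V+C\delta$. Exchanging the players gives the reverse inequality.
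\end{proof}

\subsubsection{Playing the two silent games side by side}

Let $\sigma$ be an optimal behavior strategy of player~1 in $\hat\Gamma$, and let $\tau'$ be an optimal behavior strategy of player~2 in $\hat\Gamma'$. Let $P^1$ be the orthogonal projection of $\R^J$ onto $\Obs^1(\pi)$, and let $P^2$ be the orthogonal projection of $\R^I$ onto $\Obs^2(\pi')$.

We construct a play of $\hat\Gamma$ and a play of $\hat\Gamma'$, with the same types, on one probability space. At the start of block $m$ we have three random variables, each with finitely many values:
\begin{itemize}
\item $\xi_m$, the private history of player~1 in $\hat\Gamma$, including $\theta^1$;
\item $\eta_m$, the private history of player~2 in $\hat\Gamma'$, including $\theta^2$;
\item the \emph{record} $c_m=(\alpha_{m_0},\beta_{m_0},\dots,\alpha_{m-1},\beta_{m-1})$ of the tests defined below.
\end{itemize}
We only consider their values of positive probability. In \S\ref{local} we will choose, by induction on $m$, mixed actions
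\[
x_m=x_m(c_m,\xi_m)\in\Delta(\hat I'_m),\qquad y_m=y_m(c_m,\eta_m)\in\Delta(\hat J_m).
\]
They will be \emph{nonrevealing}, which means that $P^2\bar x_m$ and $P^1\bar y_m$ are functions of $c_m$ alone.

Given the whole past, block $m$ is played independently in the two games.
\begin{itemize}
\item In $\hat\Gamma$, player~1 follows $\sigma$. Each stage is, independently, a \emph{test} with probability $1/N$. Player~2 draws his extended action uniformly at a test, and from $y_m$ otherwise. We let $\alpha_m$ be the list of the triples $(n,j_n,s^2_n)$ over the tests of the block.
\item In $\hat\Gamma'$, player~2 follows $\tau'$. Player~1 makes tests in the same way and otherwise uses $x_m$. We let $\beta_m$ be the list of his test stages, with his ordinary actions and signals at these stages.
\end{itemize}

\begin{lemma}\label{indep}
Given $c_m$, the pairs $(\xi_{m+1},\alpha_m)$ and $(\eta_{m+1},\beta_m)$ are independent. The expected payoff of the play of $\hat\Gamma$ is at least $\hat V$, and that of the play of $\hat\Gamma'$ is at most $\hat V'$.
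\end{lemma}

\begin{proof}
Consider a stage of block $m$ in $\hat\Gamma$, and condition on the past and on player~1's extended action, whose first component is $i$. A test with outcome $(j,s^1,s^2)$ has probability $\pi(s^1,s^2\mid i,j)/(N|J|)$. The event that there is no test and player~1 receives $s^1$ has probability
\[
(1-1/N)\sum_j\bar y_m(j)\,\pi^1(s^1\mid i,j).
\]
This depends on $y_m$ only through $P^1\bar y_m$, which is a function of $c_m$. Hence the law of $(\xi_{m+1},\alpha_m)$, given everything before block $m$, has the form $Q_m(\cdot\mid c_m,\xi_m)$. In the same way, the law of $(\eta_{m+1},\beta_m)$ has the form $Q'_m(\cdot\mid c_m,\eta_m)$.

Suppose that $\xi_m$ and $\eta_m$ are independent given $c_m$, as is true for $m=m_0$. Then so are $(\xi_{m+1},\alpha_m)$ and $(\eta_{m+1},\beta_m)$. Conditioning further on $\alpha_m$ and $\beta_m$ shows that $\xi_{m+1}$ and $\eta_{m+1}$ are independent given $c_{m+1}$. The first claim follows by induction.

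Player~2 can produce his behavior in $\hat\Gamma$ without access to $\hat\Gamma'$. He starts from $\eta_{m_0}=\theta^2$, observes $\alpha_m$ in block $m$, and draws $(\eta_{m+1},\beta_m)$ privately from $Q'_m(\cdot\mid c_m,\eta_m)$. Against $\sigma$, this strategy gives the types and the play of $\hat\Gamma$ the same law as our construction. Since $\sigma$ is optimal, the payoff is at least $\hat V$. The claim for $\hat\Gamma'$ is symmetric.
\end{proof}

Let $a_m\in\Delta(\hat I_m)$ be the empirical distribution of the extended actions of $\sigma$ in block $m$, each stage being weighted by its duration. Define $b_m\in\Delta(\hat J'_m)$ from $\tau'$ in the same way. Then $a_m$ is a function of $\xi_{m+1}$, and $b_m$ is a function of $\eta_{m+1}$. Put $\rho_{m_0}=\rho'_{m_0}=\rho$ and
\begin{equation}\label{rho}
\rho_{m+1}=\rho_m\big(Id+\delta q(a_m,y_m)\big),\qquad\rho'_{m+1}=\rho'_m\big(Id+\delta q(x_m,b_m)\big).
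\end{equation}
The matrices in \eqref{rho} are substochastic. So these weights, like the $\mu_n$, stay in the compact convex set $\mathcal B=\{\mu\in\R_+^\Omega:\|\mu\|_1\le|\Omega|\}$.

\begin{lemma}\label{avg}
We have
\begin{equation}\label{diff}
\hat V-\hat V'\le\frac CN+\delta\sum_mA_m,\qquad A_m:=\E\langle\rho_m,f_m(a_m,y_m)\rangle-\E\langle\rho'_m,f'_m(x_m,b_m)\rangle .
\end{equation}
Moreover, there are functions $\zeta_m,\zeta'_m$ of $c_{m+1}$, of norm at most $1$, such that
\begin{equation}\label{est}
\|\zeta_m-P^2\bar a_m\|_2\le C/N,\qquad\|\zeta'_m-P^1\bar b_m\|_2\le C/N .
\end{equation}
\end{lemma}

\begin{proof}
Sums over $n$ are over block $m$. Let $\psi$ be $q$ or $f_m$, and let $y^*_m$ be the mixture of $y_m$ and the uniform law with weights $1-1/N$ and $1/N$. The terms $\psi(\hi_n,\hj_n)-\psi(\hi_n,y^*_m)$ are bounded martingale differences. Hence
\begin{equation}\label{lln}
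\Big\|\sum_nh_n\psi(\hi_n,\hj_n)-\delta\psi(a_m,y_m)\Big\|_2\le C\Big(\sqrt{h\delta}+\frac\delta N+h\Big)\le\frac{C\delta}N .
\end{equation}
Let $\mu_{(m)}$ be the value of $\mu_n$ at the start of block $m$. Within the block $\mu_n=\mu_{(m)}+O(\delta)$, and therefore $\mu_{(m+1)}=\mu_{(m)}(Id+\sum_nh_nq(i_n,j_n))+O(\delta^2)$. By \eqref{lln} with $\psi=q$,
\[
\E\|\mu_{(m+1)}-\rho_{m+1}\|_1\le\E\|\mu_{(m)}-\rho_m\|_1+C\delta/N .
\]
So these errors are at most $C/N$. By \eqref{lln} with $\psi=f_m$, the expected payoff of block $m$ in $\hat\Gamma$ is then $\delta\,\E\langle\rho_m,f_m(a_m,y_m)\rangle+O(\delta/N)$. The same argument applies to $\hat\Gamma'$, and Lemma~\ref{indep} gives \eqref{diff}.

Each coordinate of the map $i\mapsto P^2e_i$ belongs to $\Obs^2(\pi')\subseteq\Obs^2(\pi)$. Hence there are vectors $\Psi(j,s)\in\R^I$, depending only on $\pi$ and $\pi'$, such that
\[
P^2e_i=\frac1{|J|}\sum_{j,s}\pi^2(s\mid i,j)\,\Psi(j,s)\qquad(i\in I).
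\]
The terms $N\mathbf 1_{\{n\text{ is a test}\}}\Psi(j_n,s^2_n)-P^2e_{i_n}$ are thus martingale differences with second moments at most $CN$. Their duration-weighted average over the block has second moment at most $CNh/\delta\le C/N^2$. Let $\zeta_m$ be the weighted average of $N\mathbf 1_{\{n\text{ is a test}\}}\Psi(j_n,s^2_n)$, projected onto the unit ball. It is a function of $\alpha_m$, and it satisfies \eqref{est} because $|P^2\bar a_m|\le1$. We construct $\zeta'_m$ from $\beta_m$ in the same way, using $\Obs^1(\pi)\subseteq\Obs^1(\pi')$.
\end{proof}

The factorization \eqref{fact} survives the dynamics. Put $u_{m_0}=u(\theta^1)$, $B_{m_0}=B(\theta^2)$ and
\[
u_{m+1}=\Big(u_m,\ \big(\sqrt\delta\,\bar a_m(i)\,u_m\big)_{i\in I}\Big),\qquad
B_{m+1}=\begin{pmatrix}B_m\\ \big(\sqrt\delta\,B_m\,q(i,\bar y_m)\big)_{i\in I}\end{pmatrix},
\]
where the vectors are concatenated and the matrices are stacked. Define $u'_m,B'_m$ in the same way, with $(x_m,b_m)$ in place of $(a_m,y_m)$. Each step multiplies the squared norms by at most $1+C\delta$. By \eqref{rho}, for $m_0\le m\le M+1$,
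\begin{equation}\label{fact2}
\rho_m=u_mB_m,\qquad\rho'_m=u'_mB'_m,\qquad|u_m|,\ |u'_m|,\ |B_m|,\ |B'_m|\le C .
\end{equation}
Here $u_m,u'_m$ are functions of $(c_m,\xi_m)$, and $B_m,B'_m$ are functions of $(c_m,\eta_m)$. Each of these four arrays occupies a fixed set of coordinates of the corresponding array with index $M+1$.

\subsubsection{The choice of the mixed actions}\label{local}

Let $\lambda_m\ge N$ be numbers to be fixed in \S\ref{end}. No constant before that point depends on them. Put $D_m=\rho_m-\rho'_m$ and $d_m=\|D_m\|_2$. Define
\begin{align*}
H_m(\hi,\hj)&=\langle\rho_m,f_m(\hi,\hj)\rangle+2\lambda_m\langle D_m,\rho_mq(i,j)\rangle&&\text{on }\hat I_m\times\hat J_m,\\
H'_m(\hi,\hj)&=\langle\rho_m,f'_m(\hi,\hj)\rangle+2\lambda_m\langle D_m,\rho_mq(i,j)\rangle&&\text{on }\hat I'_m\times\hat J'_m .
\end{align*}
Both formulas use $\rho_m$, and both are functions of $(c_m,\xi_m,\eta_m)$.

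For each value $c$ of $c_m$, consider the following \emph{local game}. Player~1 chooses a map $\xi\mapsto x(\xi)\in\Delta(\hat I_m)$ with $P^2\bar x(\xi)$ constant. Player~2 chooses a map $\eta\mapsto y(\eta)\in\Delta(\hat J_m)$ with $P^1\bar y(\eta)$ constant. The payoff is
\[
\E\big[H_m(x(\xi_m),y(\eta_m))\mid c_m=c\big].
\]
The strategy sets are nonempty polytopes and the payoff is bilinear, so this game has a value $w_m(c)$. The \emph{primed local game} uses $\hat I'_m,\hat J'_m,H'_m$ and the same constraints. Its value is $w'_m(c)$.

We take for $y_m(c,\cdot)$ an optimal strategy of player~2 in the local game, and for $x_m(c,\cdot)$ an optimal strategy of player~1 in the primed local game. These games involve only the blocks before $m$, so the inductive construction is complete.

\begin{lemma}\label{locval}
$w_m(c)\le w'_m(c)+CG_{m+1}$ for every $c$.
\end{lemma}

\begin{proof}
Let $x^*$ be optimal for player~1 in the local game, and let $y^*$ be optimal for player~2 in the primed local game. We form an initial condition with types $(\xi,i,r^1)$ and $(\eta,j,r^2)$. The pair $(\xi,\eta)$ has the law of $(\xi_m,\eta_m)$ given $c_m=c$. Then, independently, $i$ is drawn from $\bar x^*(\xi)$, $j$ is drawn from $\bar y^*(\eta)$, and $r^1,r^2$ are drawn uniformly. The two types are independent by Lemma~\ref{indep}. The weight is
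\[
\tilde\rho=|R^1||R^2|\,\rho_m\,\nu(i,j,r^1,r^2).
\]
It is the product of the row vector $e_{(i,r^1)}\otimes u_m$ and the matrix obtained by stacking the matrices $|R^1||R^2|B_m\nu(\tilde\imath,j,\tilde r,r^2)$ over $(\tilde\imath,\tilde r)\in I\times R^1$. By \eqref{homog} and \eqref{fact2},
\[
V_{m+1}(\tilde\rho)-V'_{m+1}(\tilde\rho)\le CG_{m+1}.
\]

Let $X$ be the expectation, under this law, of the terms of $H_m$ that do not involve plans. These terms are the same in $H'_m$. In the local game, player~2 may draw $j$ from $\bar y^*(\eta)$ and attach to each $r^2$ a plan drawn from the optimal strategy of type $(\eta,j,r^2)$ in $\Gamma_{m+1}(\tilde\rho)$. This respects his constraint. The strategy $x^*$ also defines a strategy in $\Gamma_{m+1}(\tilde\rho)$: type $(\xi,i,r^1)$ draws an extended action from $x^*(\xi)$ conditionally on $i$, and uses the plan attached to $r^1$. By \eqref{fm}, the local payoff is $X$ plus the payoff of these two strategies in $\Gamma_{m+1}(\tilde\rho)$. Hence $w_m(c)\le X+V_{m+1}(\tilde\rho)$. Symmetrically, $w'_m(c)\ge X+V'_{m+1}(\tilde\rho)$.
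\end{proof}

\subsubsection{The gain from revealing information}

The strategies $\sigma$ and $\tau'$ need not respect the constraints of the local games. The next lemma, which is the main step, shows that they gain little from this on average.

\begin{lemma}\label{key}
There are numbers $\varepsilon_m\ge1/N$ with $\delta\sum_m\varepsilon_m^2\le C/N^2$ such that
\begin{align*}
\E H_m(a_m,y_m)&\le\E w_m(c_m)+C\lambda_m(\varepsilon_m^2+d_m^2),\\
\E H'_m(x_m,b_m)&\ge\E w'_m(c_m)-C\lambda_m(\varepsilon_m^2+d_m^2).
\end{align*}
\end{lemma}

\begin{proof}
We prove the first inequality in four steps.

\emph{Step 1: reduction to ordinary actions.} For $i\in I$, let
\[
\phi_m(i)=\max_{\hi}\ \E\big[H_m(\hi,y_m)\mid c_m,\xi_m\big],
\]
where the maximum is over the extended actions with first component $i$. Then
\begin{equation}\label{phinorm}
\|\phi_m\|_2\le C(1+\lambda_md_m).
\end{equation}
The variable $a_m$ is a function of $\xi_{m+1}$, which is independent of $\eta_m$ given $c_m$. Therefore
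\begin{equation}\label{s1}
\E H_m(a_m,y_m)\le\E\langle\bar a_m,\phi_m\rangle .
\end{equation}
Next let $z$ be any random element of $\Delta(I)$, possibly defined on an extension of the probability space. Then
\begin{equation}\label{s2}
\E\langle z,\phi_m\rangle\le\E w_m(c_m)\qquad\text{if $P^2z$ is a function of $c_m$.}
\end{equation}
Indeed, replacing $z$ by $\E[z\mid c_m,\xi_m]$ changes neither the left side nor $P^2z$. After attaching maximizing plans to the actions, we obtain an admissible strategy of player~1 in each local game, and $y_m$ is optimal there.

\emph{Step 2: a noisy copy of player~1's information.} Put
\[
U=(u_{M+1},u'_{M+1}),\qquad W=U+N^{-2}Z,
\]
where $Z$ is a standard Gaussian vector of the same dimension as $U$, independent of everything else. The same $W$ is used for all blocks.

Given $c_m$, the history $\eta_m$ is independent of $\xi_m$. So $\phi_m(i)$ is a maximum over $\hi$ of averages of $H_m(\hi,y_m(c_m,\eta))$, taken over $\eta$ with the law of $\eta_m$ given $c_m$. By \eqref{fact2}, $\xi_m$ enters these averages only through the weights $u_mB_m(c_m,\eta)$ and $u'_mB'_m(c_m,\eta)$.

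Define $\tilde\phi_m$ by the same formula, reading $u_m,u'_m$ from the coordinates of $W$ instead of $U$, and projecting the two resulting weights onto $\mathcal B$. Then $\tilde\phi_m$ is a bounded function of $(c_m,W)$. On $\mathcal B\times\mathcal B$, the expression $H_m(\hi,\hj)$ is $C\lambda_m$-Lipschitz in $(\rho_m,\rho'_m)$, uniformly in $\hi,\hj$. Also, $\E|Z_0B_0|^2=|B_0|^2$ for a standard Gaussian row vector $Z_0$ and a fixed matrix $B_0$. Hence
\begin{equation}\label{s3}
\E|\tilde\phi_m-\phi_m|\le C\lambda_mN^{-2}.
\end{equation}

\emph{Step 3: most blocks say little about $W$.} Let $\iota_m=\MI(c_{m+1};W\mid c_m)$. We use the chain rule, the data processing inequality and Pinsker's inequality; see \cite{CT06}. Given both plays, $W$ is Gaussian with mean $U$ and covariance $N^{-4}Id$. The relative entropy of this law with respect to the centered Gaussian law with the same covariance is $N^4|U|^2/2$. Therefore, whatever the dimension,
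\begin{equation}\label{budget}
\sum_m\iota_m=\MI(c_{M+1};W)\le\MI(U;W)\le\tfrac12N^4\,\E|U|^2\le CN^4 .
\end{equation}
Put $\varepsilon_m=1/N+\sqrt{\iota_m}$. Since $\delta=N^{-6}$, we have $\delta\sum_m\varepsilon_m^2\le C/N^2$.

The estimator $\zeta_m$ is a function of $c_{m+1}$ of norm at most $1$. By Pinsker's inequality,
\[
\big\|\E[\zeta_m\mid c_m,W]-\E[\zeta_m\mid c_m]\big\|_2\le\sqrt{2\iota_m}.
\]
Let $z^1=\E[\bar a_m\mid c_m,W]$ and $z^0=\E[\bar a_m\mid c_m]$. By \eqref{est}, $\|P^2(z^1-z^0)\|_2\le C\varepsilon_m$.

\emph{Step 4: correction to a nonrevealing action.} Let $z$ be the point nearest to $z^1$ in the polytope $\{z\in\Delta(I):P^2z=P^2z^0\}$, which contains $z^0$. Hoffman's bound \cite{Hof52} states that the distance from a point to the solution set of a consistent system of linear inequalities is at most a constant times the violation of the system, and that the constant depends only on the matrix of the system. Thus $|z-z^1|\le C|P^2(z^1-z^0)|$, and $\|z-z^1\|_2\le C\varepsilon_m$.

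Since $\tilde\phi_m$ is a function of $(c_m,W)$, we have $\E\langle\bar a_m-z^1,\tilde\phi_m\rangle=0$. Using \eqref{s2}, \eqref{phinorm} and \eqref{s3},
\begin{align*}
\E\langle\bar a_m,\phi_m\rangle&=\E\langle z,\phi_m\rangle+\E\langle z^1-z,\phi_m\rangle+\E\langle\bar a_m-z^1,\phi_m-\tilde\phi_m\rangle\\
&\le\E w_m(c_m)+C\varepsilon_m(1+\lambda_md_m)+C\lambda_mN^{-2}.
\end{align*}
As $1\le\lambda_m\varepsilon_m$ and $N^{-2}\le\varepsilon_m^2$, the first inequality now follows from \eqref{s1}.

For the second inequality, exchange the players. Use minima in Step~1, the estimator $\zeta'_m$ in Step~3, and the projection $P^1$. In Step~2 take $U=(B_{M+1},B'_{M+1})$, and use $\E|u_0Z_0|^2=|\Omega||u_0|^2$ for a fixed row vector $u_0$ and a standard Gaussian matrix $Z_0$ with $|\Omega|$ columns. Finally, let $\varepsilon_m$ be the larger of the two numbers obtained.
\end{proof}

\subsubsection{The end of the proof}\label{end}

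\begin{proof}[Proof of Proposition \ref{prop}]
By \eqref{rho},
\[
D_{m+1}=D_m+\delta\big[\rho_mq(a_m,y_m)-\rho_mq(x_m,b_m)+D_mq(x_m,b_m)\big].
\]
Hence
\[
|D_{m+1}|^2\le(1+C\delta)|D_m|^2+2\delta\big\langle D_m,\ \rho_mq(a_m,y_m)-\rho_mq(x_m,b_m)\big\rangle+C\delta^2 .
\]
Multiply by $\lambda_m$, take expectations, and add $\delta A_m$. Replacing $\rho'_m$ by $\rho_m$ in $A_m$ costs at most $Cd_m$, so
\[
\delta A_m+\lambda_md_{m+1}^2\le\lambda_m(1+C\delta)d_m^2+\delta\,\E\big[H_m(a_m,y_m)-H'_m(x_m,b_m)\big]+C\delta d_m+C\lambda_m\delta^2 .
\]
Apply Lemmas~\ref{locval} and~\ref{key}, and use $d_m\le\lambda_m\varepsilon_md_m$ and $\delta\le\varepsilon_m^2$. We obtain a constant $C_1$, independent of the choice of the numbers $\lambda_m\ge N$, such that
\[
\delta A_m+\lambda_md_{m+1}^2\le\lambda_m(1+C_1\delta)d_m^2+C_1\lambda_m\delta\varepsilon_m^2+C_1\delta G_{m+1}.
\]
Now choose $\lambda_m=N(1+C_1\delta)^{M-m}$. Then $N\le\lambda_m\le Ne^{C_1L}$, and the terms in $d_m^2$ telescope. Since $d_{m_0}=0$,
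\[
\delta\sum_mA_m\le CN\delta\sum_m\varepsilon_m^2+C\delta\sum_mG_{m+1}\le\frac CN+C\delta\sum_mG_{m+1}.
\]
By Lemmas~\ref{silent} and~\ref{avg}, the same bound, with a larger $C$, holds for $V_{m_0}(\rho)-V'_{m_0}(\rho)$. Taking the supremum over normalized initial conditions proves \eqref{gron}.

Backward induction from $G_{M+1}=0$ gives $G_1\le(C/N)(1+C\delta)^M$. Since $M\delta<L$ and $1/N\le2h^{1/9}$, the proposition follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Apply Proposition~\ref{prop} with $\pi'=\pi$, in both directions. For any two partitions of mesh at most $h$,
\[
\sup_p|v^\pi_{T_\infty}(p)-v^\pi_{T'_\infty}(p)|\le C\,h^{1/9}+2\|g\|_\infty\int_L^Tk .
\]
The last term can be made arbitrarily small by the choice of $L$, so the values satisfy the uniform Cauchy criterion as $h\to0$. If $T<+\infty$ or $k$ has bounded support, choose $L$ so that this term vanishes, and let the mesh of $T'_\infty$ tend to $0$.
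\end{proof}

\section{Comparison of monitoring structures}

\subsection{Theorem \ref{th2}: the observable spaces order the limit values}\label{stat2}

\begin{theorem}\label{th2}
Fix $T$, $k$, and action sets $I,J$ with at least two elements each. For two monitoring structures $\pi,\pi'$, the following are equivalent:
\begin{enumerate}
\item $\pi\preceq\pi'$;
\item $v^\pi\le v^{\pi'}$ for every game with announcements with action sets $I,J$;
\item $v^\pi\le v^{\pi'}$ for every state-blind game without types, with four states and action sets $I,J$.
\end{enumerate}
The implication $1\Rightarrow2$ holds for all finite action sets.
\end{theorem}

In particular, two monitoring structures with the same observable spaces give the same limit in every state-blind game.

Suppose now that $k$ is continuous, and consider a state-blind game without types under perfect monitoring. By \cite[Theorem~2]{Nov25}, its values, as functions of the starting time and of the prior, converge to a viscosity solution $v(t,p)$ of \eqref{pde}.

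\begin{corollary}\label{cor}
Let $k$ be continuous and $|I|,|J|\ge2$. The equality $v^\pi(p)=v(0,p)$ holds for all state-blind games without types and all $p$ if and only if $\Obs^1(\pi)=\R^J$ and $\Obs^2(\pi)=\R^I$.
\end{corollary}

\begin{proof}
The observable spaces of perfect monitoring are $\R^J$ and $\R^I$. Apply Theorem~\ref{th2} in both directions.
\end{proof}

\begin{remark}
In the second assertion of Theorem~\ref{th2}, the matrices $\nu$ stay fixed when $\pi$ changes. In Example~\ref{expub} they depend on $\pi$. So for games with public signals we prove convergence, but we do not claim that the limit depends only on the observable spaces.
\end{remark}

\subsection{The proof of Theorem \ref{th2}}\label{proof2}

\begin{proof}
The implication $1\Rightarrow2$ follows from Proposition~\ref{prop}, by letting $h\to0$ and then $L\to T$. The implication $2\Rightarrow3$ is clear.

Suppose that $\pi\preceq\pi'$ fails. Up to exchanging the players, the sign of the payoff and the roles of $\pi$ and $\pi'$, we may assume that there is $\ell\in\Obs^1(\pi)\setminus\Obs^1(\pi')$. Both spaces contain the constants, so we may take $\ell$ with values in $[0,1]$. Fix a map $\chi$ from $I$ onto $\{0,1\}$. We build a game in which player~1 must match the average of $\ell(j)$ by the average of $\chi(i)$.

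\emph{The game.} Let $\Omega=\{-1,1\}^2$, let $p$ be uniform, and let the payoff in state $(\omega^1,\omega^2)$ be $-\omega^1\omega^2$. At stage $n$, with probability $h_n$, one coordinate is chosen uniformly and is replaced by a new sign with mean $z_n=\chi(i_n)-\ell(j_n)$. Otherwise the state does not move.

Conditionally on all actions and signals, let $X_n$ be the common mean of the two coordinates at stage $n$, and let $Y_n$ be the mean of their product. Then $X_1=Y_1=0$ and
\[
X_{n+1}=X_n+\tfrac{h_n}2(z_n-X_n),\qquad Y_{n+1}=(1-h_n)Y_n+h_nz_nX_n .
\]
It follows that
\[
X_{n+1}^2-Y_{n+1}=(1-h_n)(X_n^2-Y_n)+\tfrac{h_n^2}4(z_n-X_n)^2 .
\]
By induction $0\le X_n^2-Y_n\le h$, where $h$ is the mesh. So under any strategies the total payoff is
\[
-\sum_nh_nk(t_n)\,\E X_n^2+O(h).
\]

\emph{The limit under $\pi$ is nonnegative.} Let $\pi^0$ be the monitoring structure in which player~2 sees $i$, and player~1 sees a signal $s\in\{0,1\}$ with mean $\ell(j)$. Then $\pi^0\preceq\pi$, so $v^\pi(p)\ge v^{\pi^0}(p)$.

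Under $\pi^0$, player~1 computes $\hat X_n$ by the recursion for $X_n$, with his signal $s_n$ in place of $\ell(j_n)$. He plays an action with $\chi=0$ if $\hat X_n>0$, and an action with $\chi=1$ otherwise. Then $\hat X_n(\chi(i_n)-s_n)\le0$, and by induction $|\hat X_n|\le h/2$. The variables $s_n-\ell(j_n)$ are martingale differences with variance at most $1/4$. Hence
\[
\E(X_{n+1}-\hat X_{n+1})^2\le(1-h_n/2)\,\E(X_n-\hat X_n)^2+h_n^2/16,
\]
and by induction $\E(X_n-\hat X_n)^2\le h/8$. Thus $\E X_n^2=O(h)$ against every strategy of player~2, and $v^{\pi^0}(p)\ge0$.

\emph{The limit under $\pi'$ is negative.} The component $\ell^\perp$ of $\ell$ orthogonal to $\Obs^1(\pi')$ is nonzero, and its coordinates sum to $0$. Let $y^\pm\in\Delta(J)$ be the uniform law plus or minus a small positive multiple of $\ell^\perp$. Then $\beta:=\frac12\langle\ell,y^+-y^-\rangle>0$.

Player~2 draws a fair sign $\epsilon$ and plays $y^\epsilon$ independently at every stage. Under $\pi'$, the private history of player~1 is independent of $\epsilon$. Therefore $\E[\epsilon z_n]=-\beta$, and
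\[
|\E[\epsilon X_n]|=\beta\Big(1-\prod_{n'<n}(1-h_{n'}/2)\Big)\ge\beta\,(1-e^{-t_n/2}).
\]
Since $\E X_n^2\ge(\E[\epsilon X_n])^2$, we conclude that
\[
v^{\pi'}(p)\le-\beta^2\int_0^Tk(t)\,(1-e^{-t/2})^2\,dt<0\le v^\pi(p).
\]
So the third assertion fails.
\end{proof}

\section{Final comments}\label{final}

\begin{remark}[Discontinuity in the monitoring]
In the game of \S\ref{proof2}, take $I=J=\{0,1\}$ and $\ell(j)=j$. Let player~2 see $i$, and let player~1 see $j$ flipped with probability $e$. The proof shows that the limit is $0$ for every $e\ne1/2$ and is negative for $e=1/2$. For a fixed partition the value is continuous in $e$. Hence the convergence in Theorem~\ref{th1} is not uniform in $\pi$.
\end{remark}

\begin{remark}[The rate]
We do not claim that the exponent $1/9$ is optimal. It cannot exceed $1/3$: Zamir \cite{Zam73} gave a game of the kind in Example~\ref{exrep} whose $n$-stage value differs from its limit by at least a positive multiple of $n^{-1/3}$. For weights with unbounded support, such as discounted ones, we have proved convergence without a rate.
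\end{remark}

\begin{remark}[What is not covered]
Lemma~\ref{silent} uses the fact that both players know when an announcement occurs. So Theorem~\ref{th1} does not apply if one player can notice a move of the state while the other does not, as in \cite{CRRV16}. It also does not apply if the law of the signals at silent stages depends on the state. Finally, outside the case of Corollary~\ref{cor}, we do not characterize the limit by an equation.
\end{remark}

\end{document}
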